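\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{prop}{Proposition}[section]
\newtheorem{fact}{F}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf On the Pointwise Convergence of Moving Average Approximations of Stationary Time Series}

\vspace{0.8cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Truncating the Wold decomposition of a regular stationary time series gives its best moving average approximation of a given order. We ask whether the spectral densities of these approximations converge at each frequency when the true spectral density $S$ has zeros or jumps. It is shown that if $S$ has bounded variation, or more generally if $\sqrt S$ has bounded harmonic variation, then they are uniformly bounded and converge everywhere to the \emph{logarithmic} mean of the left and right limits of $S$. The convergence is uniform when $S$ is continuous. No lower bound on $S$ is assumed, and the harmonic weights are optimal. It is also shown that a covariance with a decreasing summable majorant gives uniform convergence, whereas a summable covariance allows unbounded divergence at the origin.
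\end{abstract}

\noindent{\bf Keywords:} Wide sense stationary time series, Wold decomposition, moving average estimate, spectral density, outer function, Dirichlet--Jordan test, time average variance constant

\vspace{0.3cm}
\noindent{\bf Short-title:} Pointwise convergence of spectral density

\section{Introduction}

A regular wide sense stationary (WSS) sequence is an infinite moving average of its innovations, with Wold coefficients $a_0,a_1,\ldots$. Keeping the terms up to lag $p$ gives a moving average (MA) model of order $p$, whose spectral density $S_{\hat X_p}$ serves as an approximation of the true spectral density $S$. This paper is about the behaviour of $S_{\hat X_p}(\lambda)$ at individual frequencies as $p\to\infty$.

Datta Gupta, Mazumdar and Glynn (\cite{DMG}) studied both MA and autoregressive approximations. For the autoregressive ones they proved convergence of the spectral density at the origin when the covariance is summable and $S$ is strictly positive. The value $S(0)$ is the Time Average Variance Constant (TAVC) of steady-state simulation. For the MA ones they proved convergence in $L_2$ when $\sum|a_k|<\infty$. That condition even gives uniform convergence, but it rules out all spectra with jumps, and it is hard to check from $S$ when $S$ has zeros. It is natural to ask which conditions on $S$ itself, or on the covariance, make $S_{\hat X_p}(\lambda)$ converge, and what the limit is.

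If the covariance sequence is truncated instead, the answer is classical. By the Dirichlet--Jordan test, the Fourier series of a function of bounded variation converges everywhere to the arithmetic mean of its one-sided limits (\cite{Zygmund}). Waterman (\cite{Waterman72}) extended this to bounded harmonic variation and showed that the harmonic weights are optimal. The Wold series, however, is the Fourier series of the outer function $D$ with $|D|^2=S$. Its phase is the conjugate function of $\frac12\log S$, and near a zero of $S$ this phase can oscillate rapidly even if $S$ has small variation.

The closest earlier results give convergence through regularity of $D$. If $S$ is positive and the covariance is summable, then $\sum|a_k|<\infty$ by the Wiener--L\'evy theorem. If $S$ is H\"older continuous, then so is $D$ by the theorem of Havin and Shamoyan (\cite{HS}), also due to Carleson and Jacobs, and the series converges uniformly. Shirokov (\cite{Shirokov}) and Dyakonov (\cite{Dyakonov}) described the outer functions that lie in Besov classes. If $S$ has bounded variation and is bounded away from zero, then $D$ lies in a mean Lipschitz class to which the Tauberian theorem of Hardy and Littlewood applies (\cite{HL,BSS}). The constants in that argument blow up as $\inf S\to0$ (see Remark \ref{rem:tauber}). We know of no earlier test of Dirichlet--Jordan type for the Wold series that allows zeros.

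In this paper it is shown that Waterman's test holds for the MA approximations of every regular process, with two changes. The test must be applied to $\sqrt S$, and the limit at a jump is the logarithmic mean
\[
\frac{S(\lambda+)-S(\lambda-)}{\log S(\lambda+)-\log S(\lambda-)} .
\]
For the model function $(1-\zeta)^{i\beta}$ this value follows from the binomial series, and the same mean occurs for Christoffel functions at a jump of a piecewise analytic weight (\cite{FMS}). The main step is a bound on $S_{\hat X_p}$ that depends neither on $\inf S$ nor on $\int\log S$. It is further shown that the convergence is uniform if the covariance has a decreasing summable majorant, and that summability of the covariance alone does not give convergence to the TAVC.

\section{Preliminaries}

Let $\{X_n\}_{n\in\mathbb Z}$ be a real, zero-mean, regular WSS process with covariance sequence $\{R_k\}$. Its spectral density $S$ is regarded as an even function of period $1$, and we fix a version of it that is defined at every point. Regularity means that $\log S$ is integrable over a period. Write the Wold decomposition and its truncation as
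\[
X_n=\sum_{k=0}^\infty a_k\nu_{n-k},\qquad \hat X_{n,p}=\sum_{k=0}^p a_k\nu_{n-k},
\]
where the $\nu_n$ are the innovations, normalized to unit variance, and $a_0>0$. The spectral density of $\hat X_{n,p}$ is
\[
S_{\hat X_p}(\lambda)=|A_p(\lambda)|^2,\qquad A_p(\lambda)=\sum_{k=0}^p a_ke^{2\pi ik\lambda}.
\]
For $z=x+iy$ with $y>0$, let $D(z)=\sum_{k\ge0}a_ke^{2\pi ikz}$. This is the \emph{outer factor} of $S$ (\cite{GS,Garnett}). It satisfies
\begin{equation}\label{outer}
\log|D(z)|=\frac1\pi\int_{\mathbb R}\frac{y\,\log\sqrt{S(t)}}{|z-t|^2}\,dt ,
\end{equation}
and its boundary values are $\exp(v+i\tilde v)$, where $v=\log\sqrt S$ and $\tilde v$ is the conjugate function.

For a real function $g$ let $\osc_Ig=\sup_Ig-\inf_Ig$. The \emph{harmonic variation} of $g$ on an interval $J$ is
\begin{equation}\label{defV}
V(g;J)=\sup\sum_{n\ge1}\frac{\osc_{I_n}g}{n},
\end{equation}
where the supremum is over all finite sequences of non-overlapping compact intervals $I_n\subset J$. It is a seminorm in $g$, and it is subadditive over adjacent closed intervals. For $g$ of period $1$ put $V(g)=V(g;[-\frac12,\frac12])$. Since $\osc_I\sqrt S\le(\osc_IS)^{1/2}$, H\"older's inequality gives
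\begin{equation}\label{qvar}
V(\sqrt S)\le C_q\,\sup\Big(\sum_n(\osc_{I_n}S)^q\Big)^{1/(2q)},\qquad 1\le q<\infty .
\end{equation}
Thus $V(\sqrt S)<\infty$ whenever $S$ has bounded variation, or bounded $q$-variation for some $q$.

The logarithmic mean of $a,b\ge0$ is $\Lambda(a,b)=(a-b)/(\log a-\log b)$, extended by continuity, so that $\Lambda(a,a)=a$ and $\Lambda(a,0)=\Lambda(0,a)=0$. Throughout, $\|\cdot\|$ is the $L_2$ norm and $C$ denotes an absolute constant that may change from line to line.

We use van der Corput's lemma in the following form (\cite[Chapter VIII, \S1.2]{Stein}).

\begin{fact}\label{vdc}
Let $\psi$ be real and smooth on a compact interval $J$, with $|\psi^{(j)}|\ge\kappa>0$ for some $j\in\{1,2,3\}$. If $j=1$, assume also that $\psi'$ is monotone. Then for every complex $g\in C^1(J)$,
\[
\Big|\int_Jge^{i\psi}\Big|\le C\kappa^{-1/j}\Big(\sup_J|g|+\int_J|g'|\Big).
\]
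\end{fact}

The next lemma is due to Waterman (\cite{Waterman76}). We include the short proof.

\begin{lem}\label{local}
Let $g$ have period $1$ and $V(g)<\infty$. Then $g$ has one-sided limits at every $\lambda$, and $V(g;(\lambda,\lambda+\delta])$ and $V(g;[\lambda-\delta,\lambda))$ tend to $0$ as $\delta\to0$. If $g$ is continuous at $\lambda$, then $V(g;[\lambda-\delta,\lambda+\delta])\to0$.
\end{lem}

\begin{proof}
If a one-sided limit did not exist, there would be infinitely many disjoint intervals with oscillation bounded below, and $V(g)$ would be infinite.

Suppose that $V(g;(\lambda,\lambda+\delta])>c>0$ for all $\delta$. Given $N$ non-overlapping compact intervals in $(\lambda,\lambda+1]$, choose $\delta$ so that $(\lambda,\lambda+\delta]$ misses them and $g$ oscillates on it by at most $c/(2N)$. Take a sequence of intervals in $(\lambda,\lambda+\delta]$ whose sum in (\ref{defV}) exceeds $c$. Its terms with $n>N$ contribute more than $c/2$. Appending it to the given intervals therefore increases their sum by at least $c/4$. Repeating this contradicts $V(g)<\infty$. The left side is treated in the same way.

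If $g$ is continuous at $\lambda$, including the endpoint $\lambda$ changes neither one-sided variation, and subadditivity gives the last claim.
\end{proof}

\section{Moving average approximations under bounded harmonic variation}

In this section $S$ is bounded. The propositions are invariant under scaling of $S$, so in the lemmas and proofs we take $\sup S=1$. For a frequency $\lambda$ and an order $p$, put
\[
\omega=(2p+1)\pi,\qquad f(z)=D(\lambda+z)e^{-i\omega z},\qquad s(x)=\sqrt{S(\lambda+x)},
\]
and let $u=-\log s\ge0$. Then $|f|=s\le1$ almost everywhere on $\mathbb R$, and (\ref{outer}) becomes
\begin{equation}\label{logf}
\log|f(z)|=y\Big(\omega-\frac1\pi\int_{\mathbb R}\frac{u(t)}{|z-t|^2}\,dt\Big).
\end{equation}

\begin{lem}\label{contour}
For every $r>0$,
\begin{equation}\label{rep}
A_p(\lambda)=\frac1{2\pi}\int_0^\pi f(re^{i\theta})\,d\theta-\frac1{2\pi i}\int_{|x|>r}\frac{f(x)}x\,dx .
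\end{equation}
The last integral converges as an improper integral and has modulus at most $C/r$.
\end{lem}

\begin{proof}
Since $f(x+1)=-f(x)$, the integral of $f$ over any real interval has modulus at most $2$. Integration by parts gives the second claim.

Fix $y>r$. The integral of $e^{i\xi z}/z$ along $\Im z=y$ is $0$ for $\xi>0$ and $-2\pi i$ for $\xi<0$. For $|\xi|\ge\pi$ its truncations are at most $e^{-\xi y}$ times a constant depending on $y$. We may therefore integrate the series for $f$ term by term, with $\xi=2\pi k-\omega$, and obtain
\[
A_p(\lambda)=-\frac1{2\pi i}\int_{\Im z=y}\frac{f(z)}z\,dz .
\]
As $f$ is bounded for $0<\Im z\le y$, Cauchy's theorem allows us to move the path to the real axis, indented by the upper semicircle of radius $r$. This gives (\ref{rep}).
\end{proof}

\subsection{Uniform Boundedness of the Spectral Density}

The difficulty in (\ref{rep}) is that the phase of $D$ may cancel the oscillation of $e^{-i\omega x}$ over many scales. We shall take $r$ comparable to the radius of the largest half-disc on which $|f|\le e$. The first term of (\ref{rep}) is then bounded. The next lemma shows that the growth of $f$ just outside this half-disc forces $f$ to oscillate on the real axis at all larger scales.

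Call $\rho>0$ \emph{admissible} if $|f(z_0)|\ge e$ for some $z_0$ with $\Im z_0>0$ and $|z_0|\le\rho$.

\begin{lem}\label{key}
Let $I\subset[-L,L]$ be a compact interval, and let
\[
\mu=L^3\int_{\mathbb R\setminus I}\frac{u(t)}{(L+|t|)^4}\,dt .
\]
Then
\begin{equation}\label{keya}
\Big|\int_If\Big|\le C\big(|I|\osc_Is+L\mu^{-1/4}\big).
\end{equation}
If $\rho\le L$ is admissible, then also
\begin{equation}\label{keyb}
\Big|\int_If\Big|\le C\big(|I|\osc_Is+L(\rho/L)^{1/12}\big).
\end{equation}
\end{lem}

\begin{proof}
Let $I=[x_1,x_2]$ and $m=\sup_Is$. If $\osc_Is\ge m/2$, both bounds are trivial. Assume then that $\osc_Is<m/2$. For $x\in I$ let $d(x)$ be the distance from $x$ to $\{x_1,x_2\}$, so that $d(x)\le L$.

\emph{Step 1: reduction to a smooth integral.} Factor $D(\lambda+z)=F(z)G(z)$, where
\[
F(z)=\exp\Big(\frac i\pi\int_I\frac{u(t)}{t-z}\,dt\Big).
\]
By (\ref{outer}),
\[
\log|G(z)|=-y\,h(z),\qquad h(z)=\frac1\pi\int_{\mathbb R\setminus I}\frac{u(t)}{|z-t|^2}\,dt .
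\]
Hence $G$ continues analytically across $(x_1,x_2)$ and has modulus $1$ there. By the Cauchy--Riemann equations, on this interval
\[
G(x)e^{-i\omega x}=e^{i\psi(x)},\qquad \psi'(x)=h(x)-\omega .
\]

Let $w=\log(m/s)$ on $I$ and $w=0$ elsewhere. Then $0\le w\le2m^{-1}\osc_Is$. If $H$ denotes the Hilbert transform on $\mathbb R$, the boundary values of $F$ on $I$ are $F_0e^{-w-iHw}$, where
\[
F_0(x)=m\exp\Big(\frac{i\log m}\pi\,\log\frac{x-x_1}{x_2-x}\Big).
\]
Since $|e^{-\zeta}-1|\le|\zeta|$ for $\Re\zeta\ge0$, and $H$ is an isometry of $L_2(\mathbb R)$,
\[
\int_I|F-F_0|\le m\,|I|^{1/2}\sqrt2\,\|w\|\le3|I|\osc_Is .
\]
It remains to bound $K=\int_IF_0e^{i\psi}$. Because $m\le1$ and $m\log(1/m)\le1$,
\begin{equation}\label{F0}
|F_0|\le1,\qquad|F_0'(x)|\le1/d(x).
\end{equation}
For $0<\delta\le L$ let $I_\delta=\{x\in I:d(x)\ge\delta\}$. The set $I\setminus I_\delta$ contributes at most $2\delta$ to $|K|$.

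\emph{Step 2: proof of (\ref{keya}).} We may assume $\mu\ge1$. For $x\in(x_1,x_2)$,
\[
\psi'''(x)=\frac6\pi\int_{\mathbb R\setminus I}\frac{u(t)}{(x-t)^4}\,dt\ge\frac\mu{L^3}.
\]
Apply F \ref{vdc} with $j=3$ on $I_\delta$, where $\delta=L\mu^{-1/4}$. By (\ref{F0}),
\[
|K|\le2L\mu^{-1/4}+CL\mu^{-1/3}(1+\log\mu)\le CL\mu^{-1/4}.
\]

\emph{Step 3: proof of (\ref{keyb}).} Put $M=(L/\rho)^{1/3}\ge1$. If $\mu\ge M$, then (\ref{keyb}) follows from (\ref{keya}). Suppose that $\mu<M$. We show that $\psi$ is close to a quadratic polynomial which is far from constant.

Write $h=h_1+h_2$, where $h_2$ is the part of the integral with $|t|>2L$. The integral of $u$ over $[-2L,2L]\setminus I$ is at most $81ML$, so
\[
0\le h_1(x)\le CML/d(x)^2,\qquad x\in(x_1,x_2).
\]
For $|x|\le L$ and $|t|>2L$ we have $|x-t|\ge(L+|t|)/3$. Hence $0\le h_2''\le CM/L^3$ on $[-L,L]$. Moreover, if $z_0=x_0+iy_0$ is a point showing that $\rho$ is admissible, then
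\[
0\le h_2(x_0)-h_2(z_0)\le\frac{y_0^2}\pi\int_{|t|>2L}\frac{u(t)}{(x_0-t)^4}\,dt\le\frac{CM}L .
\]
Let $\alpha=\omega-h_2(z_0)$ and $b=h_2'(x_0)$, and let $q$ be a real polynomial with $q'(x)=-\alpha+b(x-x_0)$. Taylor's formula for $h_2$ at $x_0$ and the bounds above give
\begin{equation}\label{nearquad}
|\psi'(x)-q'(x)|\le CML/d(x)^2,\qquad x\in(x_1,x_2).
\end{equation}

Since $u\ge0$, (\ref{logf}) gives $1\le\log|f(z_0)|\le y_0\alpha$. Thus $\alpha\ge1/\rho$. If $|b|\le\alpha/(4L)$, then $|q'|\ge1/(2\rho)$ on $[-L,L]$. Otherwise $|q''|\ge1/(4L\rho)$. In either case F \ref{vdc} applies to the phase $q$, with
\[
\kappa^{-1/j}\le2\sqrt{L\rho}=2LM^{-3/2}.
\]
Take the amplitude $g=F_0e^{i(\psi-q)}$. By (\ref{F0}) and (\ref{nearquad}), $|g|\le1$ and $\int_{I_\delta}|g'|\le CML/\delta$. With $\delta=LM^{-1/4}$ we obtain
\[
|K|\le2LM^{-1/4}+CLM^{-3/2}M^{5/4}\le CLM^{-1/4}=CL(\rho/L)^{1/12}. \qedhere
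\]
\end{proof}

Any positive power of $\rho/L$ in (\ref{keyb}) is enough to produce the harmonic weights, as the following summation shows.

\begin{lem}\label{sum}
Let $\rho$ be admissible, let $N\ge1$ be an integer, and let $\rho N^{24}\le\delta\le1$. Then
\[
\Big|\int_{\rho N^{24}\le|x|\le\delta}\frac{f(x)}x\,dx\Big|\le C\Big(V(s;(0,\delta])+V(s;[-\delta,0))+\frac1N\Big).
\]
\end{lem}

\begin{proof}
For $0<x_1<x_2$, integration by parts gives
\begin{equation}\label{parts}
\Big|\int_{x_1}^{x_2}\frac{f(x)}x\,dx\Big|\le\frac1{x_1}\sup_{I\subset[x_1,x_2]}\Big|\int_If\Big| ,
\end{equation}
where $I$ runs over intervals. For $n\ge N$ let $I_n=[\rho n^{24},\rho(n+1)^{24}]\cap(0,\delta]$, so that $|I_n|\le C\rho n^{23}$. By (\ref{parts}) and by (\ref{keyb}) with $L=\rho(n+1)^{24}$,
\[
\Big|\int_{I_n}\frac{f(x)}x\,dx\Big|\le C\Big(\frac{\osc_{I_n}s}n+\frac1{n^2}\Big).
\]
Sum over $n\ge N$, and treat the negative half-line in the same way.
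\end{proof}

\begin{prop}\label{bounded}
There is an absolute constant $C$ such that, for every regular process, every $p$ and every $\lambda$,
\[
S_{\hat X_p}(\lambda)\le C\big(\sup S+V(\sqrt S)^2\big).
\]
\end{prop}

\begin{proof}
We may assume that the right side is finite and that $\sup S=1$. Let $\rho^*$ be the largest number in $(0,1]$ such that
\begin{equation}\label{rhostar}
|f(z)|\le e\quad\text{whenever }\Im z>0\text{ and }|z|<\rho^*/2 .
\end{equation}
It exists because $|f(z)|\le e^{\omega y}$. If $\rho^*<1$, then $\rho^*$ is admissible by maximality.

Use (\ref{rep}) with $r=\rho^*/4$. The semicircle contributes at most $e/2$. The range $\rho^*/4\le|x|\le\rho^*$ contributes at most $C$ since $|f|\le1$ there, and the range $|x|>1$ contributes at most $C$ by Lemma \ref{contour}. If $\rho^*<1$, the range $\rho^*\le|x|\le1$ contributes at most $C(V(\sqrt S)+1)$, by Lemma \ref{sum} with $N=1$ and $\delta=1$. Hence $|A_p(\lambda)|\le C(1+V(\sqrt S))$.
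\end{proof}

\begin{rem}\label{rem:tauber}
The proposition is special to the Wold representation. Every finite Blaschke product with real coefficients is the transfer function of a one-sided MA representation of white noise, and its $p$th partial sum can be of order $\log p$ (\cite{Landau}).

The proposition also does not come from a uniform bound on $k|a_k|$. The outer function $e^{-\pi\beta/2}(1-\zeta)^{i\beta}$, $\beta>0$, has squared modulus at most $1$, with total variation less than $2$ on the unit circle. Yet $k^2$ times the squared modulus of its $k$th coefficient tends to $\beta(1-e^{-2\pi\beta})/(2\pi)$, which is unbounded in $\beta$.
\end{rem}

\subsection{Convergence of the Spectral Density at Every Frequency}

We now identify the limit.

\begin{prop}\label{main}
Let $\{X_n\}$ be regular with $V(\sqrt S)<\infty$. Then for every $\lambda$,
\[
\lim_{p\to\infty}S_{\hat X_p}(\lambda)=\Lambda\big(S(\lambda+),S(\lambda-)\big).
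\]
The convergence is uniform on every compact set of continuity points of $S$. In particular, these conclusions hold for every regular process whose spectral density has bounded variation.
\end{prop}

\begin{proof}
Fix $\lambda$ and put $s_\pm=\sqrt{S(\lambda\pm)}$. If $S$ is continuous at $\lambda$, let $\lambda_p$ be any sequence tending to $\lambda$. Otherwise let $\lambda_p=\lambda$. By compactness, both claims follow once we show that
\[
|A_p(\lambda_p)|^2\to\Lambda(s_+^2,s_-^2).
\]
Let $f_p,s_p,u_p$ be the functions $f,s,u$ formed with $\lambda_p$ and $p$. For every positive sequence $r_p\to0$,
\begin{equation}\label{sides}
\sup_{0<x\le r_p}|s_p(\pm x)-s_\pm|\to0 .
\end{equation}

Fix $\delta>0$. Since $D(\lambda_p+\cdot)\to D(\lambda+\cdot)$ in $L_1$ on bounded real intervals, the Riemann--Lebesgue lemma and the tail bound of Lemma \ref{contour} give
\[
\int_{|x|>\delta}\frac{f_p(x)}x\,dx\to0 .
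\]
Combine this with Lemma \ref{sum}, and then let $\delta\to0$ using Lemma \ref{local}. It follows that if $\rho_p\to0$ and $\rho_p$ is admissible for $f_p$ for all large $p$, then for every $N$,
\begin{equation}\label{far}
\limsup_{p\to\infty}\Big|\int_{|x|>\rho_pN^{24}}\frac{f_p(x)}x\,dx\Big|\le\frac CN .
\end{equation}

\emph{Case 1: $s_+>0$ and $s_->0$.} Put $\beta=\pi^{-1}\log(s_+/s_-)$. The function $\log S$ is bounded in a punctured neighbourhood of $\lambda$. Hence (\ref{outer}) and dominated convergence give
\[
|D(\lambda_p+z/\omega)|\to s_+e^{-\beta\arg z}=s_+|z^{i\beta}|,\qquad\Im z>0 .
\]
On the imaginary axis this limit is $\sqrt{s_+s_-}$. Choose $c>0$ with $e^c\sqrt{s_+s_-}>e$. The point $z_0=ic/\omega$ then shows that $\rho_p=c/\omega$ is admissible for large $p$.

By Montel's theorem, every subsequence has a further subsequence along which
\begin{equation}\label{blowup}
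D(\lambda_p+z/\omega)\to\eta\,s_+z^{i\beta},\qquad\Im z>0,
\end{equation}
for some constant $\eta$ with $|\eta|=1$. Use (\ref{rep}) with $r=T/\omega$, where $T=cN^{24}$. By bounded convergence and the substitution $\zeta=-iz$, the semicircle term tends along this subsequence to
\[
\eta\sqrt{s_+s_-}\;J(T),\qquad J(T)=\frac1{2\pi i}\int_{|\zeta|=T,\ \Re\zeta>0}\zeta^{i\beta-1}e^\zeta\,d\zeta .
\]
Adding the horizontal half-lines that run to the left from $\pm iT$ turns this path into a Hankel contour and changes the integral by $O(1/T)$. Therefore $J(T)\to1/\Gamma(1-i\beta)$ as $T\to\infty$. Letting $N\to\infty$ in (\ref{far}), we find that along the subsequence
\begin{equation}\label{complexlimit}
A_p(\lambda_p)\to\frac{\eta\sqrt{s_+s_-}}{\Gamma(1-i\beta)} .
\end{equation}
The squared modulus of this limit is
\[
s_+s_-\,\frac{\sinh\pi\beta}{\pi\beta}=\Lambda(s_+^2,s_-^2),
\]
where the fraction is read as $1$ when $\beta=0$. It does not depend on the subsequence, which settles this case.

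\emph{Case 2: $s_+s_-=0$.} Suppose that $s_-=0$. The argument for $s_+=0$ is the same with left and right exchanged. Let $\rho_p$ be the number $\rho^*$ of (\ref{rhostar}) for $f_p$. For each fixed $y>0$,
\[
|f_p(iy)|\ge e^{\omega y}\min_x|D(x+iy)|\to\infty .
\]
Hence $\rho_p\to0$, and $\rho_p$ is admissible for large $p$. Fix $N$, put $L_p=\rho_pN^{24}$, and use (\ref{rep}) with $r=\rho_p/4$.

The functions $f_p(\rho_pz)$ are bounded by $e$ on the upper half-disc of radius $\frac12$. By (\ref{sides}), their boundary values tend to $0$ uniformly on $(-\frac12,0)$. By the two-constants theorem they tend to $0$ at every point of the half-disc. So the semicircle term tends to $0$, by bounded convergence.

The integral over $[-L_p,-\rho_p/4]$ is at most $\log(4N^{24})\sup_{[-L_p,0)}s_p$ in modulus, and this also tends to $0$.

For an interval $I\subset[\rho_p/4,L_p]$, apply (\ref{keya}) with $L=L_p$. By (\ref{sides}), uniformly in $I$,
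\[
\osc_Is_p\to0,\qquad\mu\ge\frac1{16}\inf_{[-L_p,0)}u_p\to\infty .
\]
Thus $\sup_I|\int_If_p|=o(L_p)$, and by (\ref{parts}) the integral over $[\rho_p/4,L_p]$ tends to $0$.

Together with (\ref{far}), these estimates give $\limsup_p|A_p(\lambda_p)|\le C/N$ for every $N$. Hence $A_p(\lambda_p)\to0$, as required.
\end{proof}

\begin{rem}\label{origin}
Since $S$ is even, it has no jump at the origin. Also $D(iy)>0$, so that $\eta=1$ in (\ref{blowup}) when $\lambda_p=0$. By (\ref{complexlimit}) and Case 2, the series $\sum_ka_k$ converges to $\sqrt{S(0+)}$, the square root of the TAVC, whenever $V(\sqrt S)<\infty$.
\end{rem}

\section{Moving average approximations under summable covariance}

We turn to conditions on the covariance. If $\sum|R_k|<\infty$, we take the continuous version of $S$. Classical results then give convergence at every $\lambda$ with $S(\lambda)>0$. To see this, add to $S$ a smooth nonnegative function that vanishes near $\lambda$ and makes the sum strictly positive. The outer factor $D_1$ of the sum has summable coefficients by the Wiener--L\'evy theorem. The quotient $D/D_1$ is bounded and continues analytically across $\lambda$, so its Fourier series converges there. Mertens' theorem on Cauchy products now gives $S_{\hat X_p}(\lambda)\to S(\lambda)$. What remains to be decided is the behaviour at and near the zeros of $S$.

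\subsection{Uniform Convergence of the Spectral Density}

\begin{prop}\label{majorant}
Let $\{X_n\}$ be regular, and let $|R_k|\le r_k$ for $k\ge0$, where $\{r_k\}$ is non-increasing and summable. Then $S_{\hat X_p}\to S$ uniformly, and $S_{\hat X_p}(\lambda)\le C\sum_{k\ge0}r_k$ for all $p$ and $\lambda$.
\end{prop}

\begin{proof}
Write $S=R_0+\sum_{l\ge0}g_l$, where $g_l$ collects the terms of the Fourier series with $2^l\le|k|<2^{l+1}$. For real $a,b$ we have $(a-b)^2\le2\big|a|a|-b|b|\big|$. Hence $(\osc_Ig_l)^2\le4\int_I|g_lg_l'|$. For non-overlapping intervals $I_n$ in a period, Parseval's identity then gives
\[
\sum_n(\osc_{I_n}g_l)^2\le4\|g_l\|\,\|g_l'\|\le C4^lr_{2^l}^2 .
\]
By Minkowski's inequality,
\[
\Big(\sum_n(\osc_{I_n}S)^2\Big)^{1/2}\le C\sum_l2^lr_{2^l}\le C\sum_kr_k .
\]
So $V(\sqrt S)^2\le C\sum_kr_k$, by (\ref{qvar}) with $q=2$. As $S$ is continuous and $\sup S\le2\sum_kr_k$, Propositions \ref{bounded} and \ref{main} apply.
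\end{proof}

\subsection{Divergence of the Spectral Density at the Origin}

One construction will show that the hypotheses above cannot be relaxed in three natural ways. For weights $w_1\ge w_2\ge\cdots>0$, let $V_w$ be defined as $V$ with $w_n$ in place of $1/n$, and let $W_N=w_1+\cdots+w_N$. If $\liminf_NW_N/\log N>0$, then $V_w(g)<\infty$ implies $V(g)<\infty$. This follows on arranging the oscillations in decreasing order and summing by parts. The next result deals with all other weights.

\begin{prop}\label{counter}
Suppose that $\liminf_NW_N/\log N=0$. There is a real regular process, with a continuous spectral density that vanishes in $(-\frac12,\frac12]$ only at the origin, such that
\[
\sum_{k\in\mathbb Z}|R_k|<\infty,\qquad V(S)<\infty,\qquad V_w(\sqrt S)<\infty,
\]
and yet $\limsup_{p\to\infty}S_{\hat X_p}(0)=\infty$.
\end{prop}

\begin{proof}
As in the classical examples of divergent Fourier series, we use blocks that oscillate in step with the Dirichlet kernel. A block of $N$ oscillations, placed where $\sqrt S$ is of size $\varepsilon$, will contribute about $\varepsilon\log N$ to a partial sum but only $\varepsilon^2\log N$ to $\sum|R_k|$.

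Choose integers $N_l\ge2$ so that the numbers $\varepsilon_l=l/\log N_l$ satisfy
\[
\varepsilon_1\le1/e,\qquad\varepsilon_{l+1}\le\varepsilon_l/e,\qquad\varepsilon_lW_{N_l}\le2^{-l}.
\]
Then $\sum_l\varepsilon_l^2\log N_l=\sum_ll\varepsilon_l<\infty$. Functions below are defined on $[-\frac12,\frac12]$ and extended periodically.

\emph{Step 1: the construction.} We define even, continuous, positive functions $S_l\le1$ and numbers $\delta_l>0$ such that $S_l=\varepsilon_l^2$ on $[-\delta_l,\delta_l]$. Start with $S_1=\varepsilon_1^2$ and $\delta_1=\frac12$.

Given $S_l$, let $D_l$ be its outer factor. It is analytic near $x=0$, and $|D_l(0)|=\varepsilon_l$. For large $p$ put $\omega=(2p+1)\pi$, $T=2\pi/\omega$, and
\[
E=\{T\le|x|\le(N_l+1)T\},\qquad Q(x)=-i\sgn(x)\,\mathbf 1_E(x)\,e^{i\omega x}.
\]
Then $\Re Q=\mathbf 1_E\sin\omega|x|$ is even and continuous. Let $k_p(x)=\sin(\omega x)/\sin(\pi x)$ be the Dirichlet kernel. Write $e^Q=1+(e^Q-1)$ and substitute $t=\omega x$ in the second part. As $p\to\infty$,
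\[
\int_{-1/2}^{1/2}D_le^Qk_p\to D_l(0)\Big(1+2\Re\int_{2\pi}^{2\pi(N_l+1)}\big(\exp(-ie^{it})-1\big)\frac{\sin t}{\pi t}\,dt\Big).
\]
The periodic function $(\exp(-ie^{it})-1)\sin t$ has mean $\frac12$. So the bracket differs from $\pi^{-1}\log N_l$ by at most $C$. We can therefore fix $p=p_l$ so large that, with $T_l$ and $Q_l$ denoting the corresponding $T$ and $Q$,
\begin{equation}\label{big}
(N_l+1)T_l<\delta_l,\qquad\Big|\int_{-1/2}^{1/2}D_le^{Q_l}k_{p_l}\Big|\ge\frac l\pi-C .
\end{equation}
Next choose $\delta_{l+1}>0$ with
\begin{equation}\label{small}
4\delta_{l+1}\log^2(e/\varepsilon_{l+1})\le T_l .
\end{equation}
Let $\tau_l$ equal $1$ for $|x|\le\delta_{l+1}$, vanish for $|x|\ge2\delta_{l+1}$, and be linear in between. Put
\begin{equation}\label{step}
S_{l+1}=S_l+\varepsilon_l^2\big(e^{2\Re Q_l}-1\big)-(\varepsilon_l^2-\varepsilon_{l+1}^2)\tau_l .
\end{equation}
The two added terms have disjoint supports inside $(-\delta_l,\delta_l)$, so $S_{l+1}$ has the required properties. Note that $T_{l+1}<\delta_{l+1}\le T_l/4$.

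The functions $S_l$ converge uniformly to an even continuous function $S$, which vanishes only at the origin.

\emph{Step 2: regularity and divergence.} We have
\[
\log\sqrt S=\log\sqrt{S_l}+\Re Q_l+v_l,
\]
where $v_l=\log(\sqrt S/\varepsilon_l)\le0$ for $|x|\le2\delta_{l+1}$, and $v_l=0$ elsewhere. For $j>l$ and $2\delta_{j+1}\le|x|\le2\delta_j$ we have $\sqrt S\ge\varepsilon_j/e$. Hence (\ref{small}) gives
\[
\|v_l\|^2\le\sum_{j>l}4\delta_j\log^2(e/\varepsilon_j)\le2T_l .
\]
In particular $\log S$ is integrable, so $S$ is the spectral density of a real regular process. Its outer factor has boundary values
\[
D=D_l\exp\big(\Re Q_l+i\,\widetilde{\Re Q_l}+v_l+i\tilde v_l\big).
\]

The $k$th Fourier coefficient of $Q_l$ has modulus at most $C/|k-p_l-\frac12|$. The part of $Q_l$ with frequencies $k\le0$ therefore has norm at most $C\sqrt{T_l}$. The part with $k>0$ is unchanged by the map $Q\mapsto\Re Q+i\,\widetilde{\Re Q}$. So the exponent above differs from $Q_l$ by at most $C\sqrt{T_l}$ in norm. Both have real part at most $1$, and $|D_l|\le1$. It follows that
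\[
\|D-D_le^{Q_l}\|\le C\sqrt{T_l}.
\]
Since $\|k_{p_l}\|^2=2p_l+1=2/T_l$, the Cauchy--Schwarz inequality and (\ref{big}) yield
\[
|A_{p_l}(0)|=\Big|\int_{-1/2}^{1/2}Dk_{p_l}\Big|\ge\frac l\pi-C\to\infty .
\]

\emph{Step 3: summability of the covariance.} The Fourier coefficients of the trapezoid $\tau_l$ have absolute sum at most $3$, because $\tau_l$ is the difference of two triangles of heights $2$ and $1$ with nonnegative coefficients.

For $x>0$, the function $e^{2\Re Q_l}-1$ equals $\sum_{n=1}^{N_l}\phi(x/T_l-n)$, where
\[
\phi(t)=\big(e^{2\sin2\pi t}-1\big)\mathbf 1_{[0,1]}(t).
\]
The function $\phi$ is continuous and $\phi'$ has bounded variation, so its Fourier transform is bounded by $C/(1+\xi^2)$. Hence the $k$th Fourier coefficient of the even function $e^{2\Re Q_l}-1$ has modulus at most
\[
\frac{CT_l}{1+(kT_l)^2}\,\min\Big\{N_l,\ \frac1{\operatorname{dist}(kT_l,\mathbb Z)}\Big\}.
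\]
For an integer $m$, the sum of these bounds over the $k$ with $|kT_l-m|\le\frac12$ is at most $C(1+m^2)^{-1}(T_lN_l+\log N_l)$. Since $T_lN_l\le1$, the sum over all $k$ is at most $C\log N_l$. By (\ref{step}),
\[
\sum_k|R_k|\le\varepsilon_1^2+C\sum_l\varepsilon_l^2\log N_l<\infty .
\]

\emph{Step 4: the variations.} Suppose that $g$ has oscillation at most $\gamma$ and total variation at most $\gamma N$ on a period. Splitting the sum that defines $V_w$ at $n=N$ gives
\[
V_w(g)\le\gamma W_N+w_N\gamma N\le2\gamma W_N .
\]
This applies to $\sqrt{S_{l+1}}-\sqrt{S_l}$ with $\gamma=C\varepsilon_l$ and $N=N_l$. It also applies to $S_{l+1}-S_l$ with $\gamma=C\varepsilon_l^2$, $N=N_l$ and the weights $1/n$. Therefore
\[
V_w(\sqrt S)\le C\sum_l\varepsilon_lW_{N_l}<\infty,\qquad V(S)\le C\sum_l\varepsilon_l^2\log N_l<\infty. \qedhere
\]
\end{proof}

\begin{rem}
Proposition \ref{main} thus holds with $V_w$ in place of $V$ if and only if $\liminf_NW_N/\log N>0$, and it fails if $\sqrt S$ is replaced by $S$ in the hypothesis. Monotonicity of $\{r_k\}$ cannot be dropped from Proposition \ref{majorant}. The example also shows that the identity $\sum_kR_k=(\sum_ka_k)^2$, recorded in \cite[Section 2]{DMG}, needs more than a summable covariance if the series on the right is to converge. Remark \ref{origin} gives a sufficient condition.
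\end{rem}

\section{Conclusion}

The spectral densities of the MA approximations of a regular WSS process obey a Dirichlet--Jordan theorem, with no positivity assumption. If $\sqrt S$ has bounded harmonic variation, they stay bounded and converge at every frequency, and no larger class of Waterman type has this property. At a jump the limit is the logarithmic mean of the two sides. This is strictly smaller than the arithmetic mean obtained by truncating the covariance, and it is zero if either side is zero.

As for the TAVC, a summable covariance guarantees that the MA approximations recover it when it is positive. When it is zero they may be unbounded. A decreasing summable majorant of the covariance restores convergence, uniformly in the frequency.

\end{document}
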